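# Multiple Epochs Improve Gradient Transport: The Optimal Rate Is $n^{7/8}/\epsilon^{7/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized SGD with gradient transport finds an $\epsilon$-critical point of a second-order smooth objective with $O(1/\epsilon^{3.5})$ stochastic gradients, and it needs no smoothness from the individual losses. We determine how far this guarantee can be improved, under the same assumptions, when the objective averages $n$ examples that may be revisited. The optimal number of gradients is $\Theta(\min\{n^{7/8}/\epsilon^{7/4},\,1/\epsilon^{3.5}\})$. For $1\ll n\ll 1/\epsilon^2$, this is smaller than the cost of both the optimal streaming method and the optimal full-batch method. The lower bound holds for all randomized algorithms, and a new algorithm matches it in every problem parameter, with no logarithmic factors and no dependence on dimension. Without second-order smoothness, no such improvement is possible.

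## 1 Non-Convex Optimization on a Finite Dataset

Stochastic optimizers are often analyzed on an endless stream of examples and then run for many epochs on a fixed dataset. The NIGT algorithm of Cutkosky and Mehta (2020) is one instance: its analysis uses each sample once, while its ResNet experiment makes 90 passes over ImageNet. We ask how much its guarantee can be improved by using the finiteness of the data and nothing else.

Let $F(w)=\frac1n\sum_{i=1}^n f_i(w)$, with differentiable $f_i:\mathbb R^d\to\mathbb R$. An oracle call chooses $(i,w)$ and receives the gradient $\nabla f_i(w)$. A *pass* consists of the $n$ calls that compute $\nabla F(w)$. The goal is an $\epsilon$-critical point, meaning $\|\nabla F(w)\|\le\epsilon$. We keep the four assumptions under which NIGT is analyzed. For positive $L,R,\sigma,\rho$ and all $w,x$:

$$\|\nabla F(w)-\nabla F(x)\|\le L\|w-x\|, \tag{A1}$$
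$$F(w)\ge0,\qquad F(0)\le R, \tag{A2}$$
$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma^2, \tag{A3}$$
$$\|\nabla^2F(w)-\nabla^2F(x)\|_{\rm op}\le\rho\|w-x\|. \tag{A4}$$

Only the average is required to be smooth. Let $T^\star$ be the least $T$ such that, in every dimension, some randomized algorithm making at most $T$ calls finds an $\epsilon$-critical point of each such instance with probability at least $1/2$.

One approach is to ignore $n$ and sample. NIGT does this using the implicit gradient transport of Arnold et al. (2019). Its $\epsilon^{-3.5}$ rate is optimal for streaming data (Arjevani et al., 2020, 2023). Patitucci et al. (2025, Theorem 3.3) improved the noise-free term: under (A1)–(A4), their method attains $\mathbb E\|\nabla F(w)\|\le\epsilon$ with
$$O\big(RL^{1/2}\rho^{1/4}\epsilon^{-7/4}+R\rho^{1/2}\sigma^2\epsilon^{-7/2}\big) \tag{1}$$
calls.

A second approach is to use only full passes. Accelerated methods need $O(\epsilon^{-7/4})$ of them (Li and Lin, 2022, following Carmon et al., 2017). This many exact gradients are necessary for deterministic algorithms (D. Zhou, 2026) and for randomized ones (Zhang et al., 2026). Together, these two approaches give $O(\min\{n\epsilon^{-7/4},\epsilon^{-7/2}\})$, the best earlier bound we know under (A1)–(A4).

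The usual way to beat both is variance reduction. If the $\nabla f_i$ are $\bar L$-Lipschitz in mean square, the high-accuracy complexity with Hessian-vector products is $\tilde\Theta(n^{3/4}R\bar L^{1/2}\rho^{1/4}\epsilon^{-7/4})$ (Q. Zhou, 2026, building on Agarwal et al., 2017). This is the closest earlier result, but neither of its bounds applies here. The algorithm needs the noise of one example to cancel between nearby points, which (A3) does not provide. The hard instances have components that differ by quadratics, so they violate (A3).

We show that the answer in our setting has a different exponent.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $L\ge C_0\sqrt{\rho\epsilon}$ and $R\ge C_0\epsilon^{3/2}/\sqrt\rho$, then for every $n\ge1$,*
$$T^\star=\Theta\left(\frac{RL^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\min\left\{\frac{nRL^{1/2}\rho^{1/4}}{\epsilon^{7/4}},\ \frac{n^{7/8}R\rho^{1/2}\sigma^{1/4}}{\epsilon^{7/4}},\ \frac{R\rho^{1/2}\sigma^2}{\epsilon^{7/2}}\right\}\right).$$
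*The implied constants are absolute.*

The last entry of the minimum is the leading term of NIGT. It therefore cannot be improved when $n\ge\sigma^2/\epsilon^2$, however the data are reused, and it can be improved whenever $n\ll\sigma^2/\epsilon^2$. For example, at $n=\epsilon^{-7/4}$ both earlier approaches cost $\epsilon^{-7/2}$, while the optimum is $\epsilon^{-105/32}$.

Section 2 uses normalization to solve linear systems in the Hessian from noisy gradients. Section 3 builds the optimal algorithm from this solver. Section 4 proves the lower bound and Theorem 1, with one lemma deferred to Appendix A. Section 5 lists open problems.

## 2 Normalized Gradient Transport

Fix a point $w$, and suppose that $g=\nabla F(w)$ has been computed with a pass. Write $H=\nabla^2F(w)$ and $q(u)=\langle g,u\rangle+\frac12\langle u,Hu\rangle$. By (A4),
$$\|\nabla F(w+u)-g-Hu\|\le\tfrac\rho2\|u\|^2,\qquad |F(w+u)-F(w)-q(u)|\le\tfrac\rho6\|u\|^3. \tag{2}$$

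NIGT magnifies a small step before querying and then shrinks the answer, which also shrinks the noise. We do the same, normalizing every displacement to a length $\delta$:
$$h(z)=\frac{\|z\|}{\delta}\left(\hat g\Big(w+\delta\frac z{\|z\|}\Big)-g\right),\qquad h(0)=0.$$
Here $\hat g$ averages $b$ fresh uniformly sampled gradients, or is a pass if $b\ge n$. By (2) and (A3),
$$\|\mathbb Eh(z)-Hz\|\le\frac{\rho\delta}2\|z\|,\qquad \mathbb E\|h(z)-\mathbb Eh(z)\|^2\le\frac{\sigma^2}{b\delta^2}\|z\|^2. \tag{3}$$

With about $n$ samples, the two errors balance at the curvature scale $\sqrt{\rho\sigma}\,n^{-1/4}$. Algorithm 1 solves a whole linear system regularized at this scale with about $n$ samples in total, plus the number of steps needed without noise.

> **Algorithm 1: Normalized transport solver**
>
> **Input:** vector $v$, scale $s>0$, regularization $0<\lambda\le L$.
>
> Set $c=10^{-5}$, $M=2L$, $p=\lceil400\sqrt{M/\lambda}\rceil$, $\delta=c\lambda/\rho$, $b=\lceil\rho^2\sigma^2/(c^4\lambda^4p)\rceil$ and $z_{-1}=z_0=0$.
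>
> **For** $t=1,\dots,p$:
> 1. Set $z_t=2z_{t-1}-z_{t-2}-\frac1M\big(v+\lambda z_{t-1}+h(z_{t-1})\big)$.
> 2. Set $d_t=z_t-z_{t-1}$, $y_t=\frac12(z_t+z_{t-1})$ and $W_t=M\|d_t\|^2+\lambda\|y_t\|^2$.
> 3. If $W_t>s^2/\lambda$, **return** $y_t$.
>
> **Return** $\frac1p\sum_{t=0}^{p-1}z_t$.

**Theorem 2.** *Algorithm 1 makes $O\big(\sqrt{L/\lambda}+\min\{n\sqrt{L/\lambda},\,\rho^2\sigma^2/\lambda^4\}\big)$ calls. With probability at least $2/3$, its output $z$ satisfies one of*

$$\text{(a)}\ \ \|(H+\lambda I)z+v\|\le \frac s{200},\qquad\quad \text{(b)}\ \ \langle z,Hz\rangle+2\langle v,z\rangle<-\frac14\Big(\lambda\|z\|^2+\frac{s^2}\lambda\Big).$$

*Proof.* The number of calls is at most $p\min\{n,b\}$, which gives the first claim.

Let $B=H+\lambda I$, so $\|B\|\le M$. Put $d_0=y_0=0$, and let $\tau\le p$ be the last iteration executed. Write $h(z_t)=Hz_t+\beta_t+\xi_t$, where $\beta_t$ is determined by the past and $\xi_t$ has conditional mean zero. The update becomes
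$$M(d_{t+1}-d_t)+Bz_t+v=-\beta_t-\xi_t. \tag{4}$$
Set $D=s/\sqrt{M\lambda}$ and $V=2cps$. Since $400MD\le ps\le401MD$, we have $V\le MD/100$.

All sums below run over $0\le t<\tau$. For these $t$ the stopping rule gives $\|d_t\|\le D$ and $\|z_t\|\le\|y_t\|+\|d_t\|/2\le2s/\lambda$. Hence (3) yields
$$\sum\|\beta_t\|\le V/2,\qquad \mathbb E\sum\|\xi_t\|^2\le V^2.$$
By (4), the vector $a_t=d_{t+1}+d_t+\xi_t/M$ is determined before $\xi_t$ is drawn. So is its truncation $\bar a_t=a_t\mathbf 1\{\|a_t\|\le3D\}$. Orthogonality of martingale increments and Markov's inequality show that each of
$$\sum\|\xi_t\|^2\le9V^2,\qquad\Big\|\sum\xi_t\Big\|\le3V,\qquad\Big|\sum\langle\xi_t,\bar a_t\rangle\Big|\le9VD$$
fails with probability at most $1/9$. Assume all three hold.

If the algorithm returns the average $z$, then summing (4) gives $p\|Bz+v\|\le MD+3.5V\le ps/200$. This is (a).

Otherwise it returns $y_\tau$. Consider the energy
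$$E_t=M\|d_t\|^2+\langle z_t,Bz_{t-1}\rangle+2\langle v,y_t\rangle,\qquad E_0=0.$$
Taking the inner product of (4) with $d_{t+1}+d_t=z_{t+1}-z_{t-1}$ gives
$$E_{t+1}-E_t=-\langle\beta_t,d_{t+1}+d_t\rangle-\langle\xi_t,a_t\rangle+\|\xi_t\|^2/M.$$
Let $D_*=\sqrt{W_\tau/M}>D$. Since $\|\xi_t\|\le3V\le MD$, we have $a_t=\bar a_t$ for $t\le\tau-2$, and $\|a_{\tau-1}\|\le3D_*$. Therefore
$$E_\tau\le VD_*+9VD+9VD_*+9V^2/M\le20VD_*\le W_\tau/5.$$
On the other hand, $\langle z_t,Bz_{t-1}\rangle=\langle y_t,By_t\rangle-\frac14\langle d_t,Bd_t\rangle$, so
$$E_\tau\ge\tfrac34W_\tau+\langle y_\tau,Hy_\tau\rangle+2\langle v,y_\tau\rangle.$$
The last two terms thus sum to less than $-W_\tau/2$. Since $W_\tau\ge\max\{\lambda\|y_\tau\|^2,s^2/\lambda\}$, this proves (b). ∎

## 3 Faster Convergence with Multiple Epochs

We now place Algorithm 1 inside an implicit momentum method, so that the number of passes scales with $\sqrt\lambda$ in place of $\sqrt L$.

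Accelerating an inexact proximal solver is the idea of Monteiro and Svaiter (2013) and Lin et al. (2015). Adil et al. (2025) save exact gradients in a related way, given approximate Hessian matrices. Treating a failure of convexity as progress follows Carmon et al. (2017), and energy arguments for non-convex momentum appear in Jin et al. (2018). We warm-start each solve so that constant relative accuracy is enough, which avoids a logarithmic factor.

Fix $\lambda$ with $8\sqrt{\rho\epsilon}\le\lambda\le L$, and set
$$r=\sqrt{\frac{\epsilon}{8\rho}},\quad\mu=\rho r,\quad\gamma=\lambda-4\mu,\quad m=\big\lceil3\sqrt{\lambda/\mu}\,\big\rceil,\quad\nu=\frac{\mu r}m.$$
Then $\lambda\ge20\mu$, $\gamma\ge0.8\lambda$ and $m\ge10$.

The algorithm works in rounds. Each round has a base point $w$, with $g,H,q$ as in Section 2. Define $Q(u)=q(u)+2\mu\|u\|^2$ and $A=H+4\mu I$, so that $\nabla Q(u)=g+Au$. For any known $u$, a finite difference computes $Hu$ to any prescribed accuracy with one pass, by (2). We use two subroutines.

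**Test$(u)$.** If $u=0$, do nothing. Otherwise consider the candidates $x=\pm ru/\|u\|$, together with $x=u$ if $\|u\|\le r$. If some candidate has $\frac12\langle g+\nabla F(w+x),x\rangle\le-\frac34\rho r^3$, abandon the round and start a new one at $w+x$.

**Solve$(v,s)$.** Run Algorithm 1 to obtain $z$, call Test$(z)$, and compute $(H+\lambda I)z+v$ to accuracy $s/400$. Return $z$ if the computed norm is at most $3s/400$, and otherwise repeat.

> **Algorithm 2: Multi-epoch gradient transport**
>
> Start at $w=0$. In each round:
> 1. Compute $g$, and set $u_{-1}=u_0=\text{Solve}(g,\,3r\sqrt{\lambda\mu})$.
> 2. **For** $k=0,\dots,m-1$, with the notation
> $$G_k=\nabla Q(u_k),\quad S_k=\textstyle\sum_{j=1}^kG_j,\quad\Delta_k=u_k-u_{k-1},\quad e_k=S_k+\gamma\Delta_k:$$
>    - Use one pass to compute $\hat v_k$ within $\nu$ of $v_k=e_k+2G_k-G_{k-1}$.
>    - Set $u_{k+1}=u_k+\Delta_k+\text{Solve}(\hat v_k,\,6\|\hat v_k\|+\nu)$.
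>    - Call Test$(u_{k+1})$ and Test$(\Delta_{k+1})$.
> 3. **Output** $w+\frac1m\sum_{k=1}^mu_k$ and stop.

One pass suffices for $\hat v_k$ because $v_k$ is a known vector plus $H$ times a known vector.

**Theorem 3.** *Under (A1)–(A4), if $R\ge\epsilon^{3/2}/\sqrt\rho$, the output of Algorithm 2 is always $\epsilon$-critical. Its expected number of calls is*
$$O\left(\frac{R\rho^{1/4}}{\epsilon^{7/4}}\Big(\sqrt L+n\sqrt\lambda+\min\Big\{n\sqrt L,\ \frac{\rho^2\sigma^2}{\lambda^{7/2}}\Big\}\Big)\right).$$

We first record what the subroutines guarantee.

**Lemma 4.** *If Test$(u)$ ends the round, then $F$ decreases by at least $\rho r^3/3$. If it does not, then*
$$\langle u,Hu\rangle\ge-2\mu\|u\|^2,\qquad q(u)\ge-\mu(r^2+\|u\|^2). \tag{5}$$
*Each call to Solve in Algorithm 2 makes at most $3/2$ attempts in expectation. Any vector it returns satisfies $\|(H+\lambda I)z+v\|\le s/100$.*

*Proof.* By (2), the tested quantity is within $\rho r^3/4$ of $q(x)$, and $q(x)$ is within $\rho r^3/6$ of $F(w+x)-F(w)$. This gives the decrease.

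If the round continues, every candidate has $q(x)>-\mu r^2$. Adding this for $x=\pm ru/\|u\|$ gives the first part of (5). The second part is immediate if $\|u\|\le r$. Otherwise write $u=tx$ with $\|x\|=r$ and $t>1$. Then
$$q(u)=tq(x)+\tfrac{t^2-t}2\langle x,Hx\rangle\ge-\mu t^2r^2.$$

The residual bound for Solve follows from its acceptance rule, and outcome (a) of Theorem 2 passes that rule. It remains to show that outcome (b) violates (5), and so ends the round. In the first call, (b) gives $q(z)<-\frac\lambda8\|z\|^2-\frac98\mu r^2$. In the later calls $s\ge6\|v\|$, so $2|\langle v,z\rangle|\le\frac\lambda9\|z\|^2+\frac{s^2}{4\lambda}$, and (b) gives $\langle z,Hz\rangle<-\frac5{36}\lambda\|z\|^2$. Both contradict (5), since $\lambda\ge20\mu$. ∎

*Proof of Theorem 3.* Consider a round that reaches its output. Then $u_0,\dots,u_m$ and $\Delta_1,\dots,\Delta_m$ satisfy (5), so $\langle u,Au\rangle\ge0$ for each of them. We bound
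$$\mathcal E_k=Q(u_k)+\frac{\|S_k\|^2}{2\gamma}.$$

The residual of the first solve is $e=G_0+\gamma u_0$, with $\|e\|\le0.03\,r\sqrt{\lambda\mu}$. Thus
$$\gamma\mathcal E_0\le\gamma\langle G_0,u_0\rangle=\langle G_0,e-G_0\rangle\le\tfrac12\|e\|^2-\tfrac12\|G_0\|^2.$$
For $k\ge1$ we have $Q(u_k)-Q(u_{k-1})\le\langle G_k,\Delta_k\rangle=\langle G_k,e_k-S_k\rangle/\gamma$. Also $\|S_k\|^2-\|S_{k-1}\|^2=2\langle G_k,S_k\rangle-\|G_k\|^2$. Hence
$$\gamma(\mathcal E_k-\mathcal E_{k-1})\le\langle G_k,e_k\rangle-\tfrac12\|G_k\|^2\le\|e_k\|^2-\tfrac14\|G_k\|^2.$$
Fix $k\le m$, and put $X^2=\sum_{j=1}^k\|e_j\|^2$ and $Y^2=\sum_{j=-1}^k\|G_j\|^2$. Since $G_{-1}=G_0$, summing gives
$$\gamma\mathcal E_k\le\tfrac12\|e\|^2+X^2-\tfrac14Y^2. \tag{6}$$

Let $z$ be the vector returned by Solve at step $j$. Then $G_{j+1}=2G_j-G_{j-1}+Az$, so $e_{j+1}=e_j+G_{j+1}+\gamma z=v_j+(H+\lambda I)z$. By Lemma 4,
$$\|e_{j+1}\|\le\nu+\frac{6\|v_j\|+7\nu}{100}\le\frac{\|e_j\|+2\|G_j\|+\|G_{j-1}\|}{10}+2\nu.$$
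As $e_0=0$, the triangle inequality in $\ell_2$ gives $X\le(X+3Y)/10+2\nu\sqrt m$. It follows that $X^2\le\frac29Y^2+10m\nu^2$.

Substituting this into (6) and using $10m\nu^2\le\mu^2r^2$, we get $\mathcal E_k\le\mu r^2$. By (5), $Q(u_k)\ge\mu\|u_k\|^2-\mu r^2$. Therefore
$$\|u_k\|\le\sqrt2\,r,\qquad\|S_k\|\le2r\sqrt{\lambda\mu}.$$
The average $\bar u$ of $u_1,\dots,u_m$ has $\nabla Q(\bar u)=S_m/m$. So (2) gives
$$\|\nabla F(w+\bar u)\|\le\frac{\|S_m\|}m+4\mu\|\bar u\|+\frac\rho2\|\bar u\|^2\le(2+4\sqrt2)\rho r^2\le\epsilon.$$

There are at most $1+3R/(\rho r^3)$ rounds, each with at most $m+1$ calls to Solve. That is $O(R\rho^{1/4}\lambda^{1/2}\epsilon^{-7/4})$ calls to Solve in total. Each accounts, in expectation, for $O(1)$ passes and $O(1)$ runs of Algorithm 1. Theorem 2 now gives the stated cost. ∎

## 4 A Matching Lower Bound

The lower bound holds at every curvature scale $\lambda$, and the best choice is the scale used by the algorithm. Auxiliary notation in this section is independent of Sections 2 and 3.

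**Theorem 5.** *There are absolute constants $c_0>0$ and $C_0\ge8$ with the following property. Suppose $C_0\sqrt{\rho\epsilon}\le\lambda\le L$, $R\ge C_0\epsilon^{3/2}/\sqrt\rho$, and*
$$T\le c_0\,\frac{R\rho^{1/4}\lambda^{1/2}}{\epsilon^{7/4}}\min\Big\{n,\ 1+\frac{\rho^2\sigma^2}{\lambda^4}\Big\}.$$
*For every randomized algorithm that makes at most $T$ calls in each dimension, there is an instance of (A1)–(A4) with $C^\infty$ components on which the output has $\|\nabla F\|>2\epsilon$ with probability at least $2/3$.*

The proof has three parts. We build a function $F$ that requires many exact gradients. We then show that it remains hard when most calls return the gradient of a nearby *decoy* function. Finally, we realize these answers as gradients of $n$ functions whose average is exactly $F$.

Our $F$ is a variant of the gated cascade with large eigenspaces of Zhang et al. (2026), using path-Laplacian blocks as in D. Zhou (2026). Hiding information in rare answers is the idea of Arjevani et al. (2023). The new parts are the truncation of the hidden quadratics, which keeps the variance bounded everywhere, the decoys, and their realization as a finite sum.

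### 4.1 The average

Take positive integers $K,N,D$, and let $m=3K$ and $\kappa=5m^2$. Let $J=I+m^2\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $m$ vertices. The matrix $J$ is tridiagonal, with distinct eigenvalues $1+4m^2\sin^2(\pi t/2m)$ for $0\le t<m$. The constant vector has eigenvalue $1$, and the other eigenvalues lie in $[5,\kappa]$.

Draw independent Haar orthogonal matrices $U_1,\dots,U_N$ on $\mathbb R^m\otimes\mathbb R^D$, and set
$$A_j=U_j(J\otimes I)U_j^\top,\qquad B_j=\kappa I-A_j,\qquad c_{j,t}=U_j(e_t\otimes e_1),$$
$$a_j=K^{-1/2}\sum_{t\le K}c_{j,t},\qquad b_j=K^{-1/2}\sum_{t>2K}c_{j,t},\qquad\mathcal C_j=\operatorname{span}(c_{j,1},\dots,c_{j,m}).$$
The unit vectors $a_j$ and $b_j$ each have inner product $1/\sqrt3$ with the bottom unit eigenvector of $A_j$ in $\mathcal C_j$. Hence
$$\langle b_j,A_j^{-1}a_j\rangle\ge\tfrac13-\tfrac15\cdot\tfrac23=\tfrac15,\qquad\langle b_j,A_j^{-1}b_j\rangle\ge\tfrac13. \tag{7}$$

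Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$\Psi(t)=1-\chi(2t),\qquad\Phi(t)=10\int_{-\infty}^t\chi(|u|/11)\,du,$$
$$\Gamma(y)=\chi(\|y\|/\kappa)\,y,\qquad h_j(y)=\tfrac12\langle\Gamma(y),B_jy\rangle.$$
Note that $0\le\Phi\le440$ and $\|\Gamma\|\le2\kappa$. For $x=(x_1,\dots,x_N)$, put $s_0=1$ and $s_j=\langle b_j,\Gamma(x_j)\rangle$, and let
$$F(x)=440N+\sum_{j=1}^N\Big[\frac\kappa2\|x_j\|^2-h_j(x_j)-\Psi(s_{j-1})\,\Phi(\langle a_j,x_j\rangle)\Big].$$
We call the terms $\Psi\Phi$ the *couplings*. We will use the formula
$$\nabla h_j(y)=B_j\Gamma(y)+\frac{\chi'(\|y\|/\kappa)}{2\kappa\|y\|}\langle y,B_jy\rangle\,y. \tag{8}$$

**Lemma 6.** *There are absolute constants $C$ and $K_0$ such that the following hold for $K\ge K_0$.*

1. *$F\ge0$ and $F(0)\le440N$.*
2. *$\nabla F$ is $C\kappa$-Lipschitz, $\nabla^2F$ is $C$-Lipschitz, and $\|\nabla h_j\|+\kappa\le C\kappa^2$ everywhere.*
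3. *If $s_N<1$, then $\|\nabla F(x)\|>1$.*

*Proof.* Part 1 follows from $0\preceq B_j\preceq\kappa I$ and $0\le\Psi\Phi\le440$.

The map $y\mapsto\chi(\|y\|)y$ is supported in the ball of radius $2$, and its first three derivatives are $O(1)$ in every dimension. By rescaling, for $p=1,2,3$ the $p$th derivative of $h_j$ is $O(\kappa^{3-p})$, and that of each coupling is $O(1)$. Adding functions of disjoint sets of variables does not increase the largest operator norm of their second or third derivatives. Splitting the couplings by the parity of $j$ proves part 2.

For part 3, suppose $\|\nabla F(x)\|\le1$. By (8) and $\chi'\le0$,
$$\langle\kappa y-\nabla h_j(y),y\rangle\ge\langle y,A_jy\rangle\ge\|y\|^2.$$
The couplings contribute $O(1)$ to each block of the gradient, so every $\|x_j\|$ is $O(1)$. For large $K_0$ this is less than $\kappa$, so $\Gamma$ is the identity near every $x_j$.

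Suppose some $s_j<1$, and take the first such $j$. Then $\Psi(s_{j-1})=1$, and
$$A_jx_j=\alpha a_j+\beta b_j+e,\qquad\alpha=\Phi'(\langle a_j,x_j\rangle)\ge0,\quad\beta\ge0,\quad\|e\|\le1.$$
By (7), $1>s_j\ge(\alpha+\beta)/5-1$, so $\alpha+\beta<10$. This gives $\|x_j\|<11$ and hence $\alpha=10$, a contradiction. ∎

### 4.2 The decoy oracle

Let $\eta=N^{-1/2}$. For an index $l\le N$ and unit vectors $\xi=(\xi_1,\dots,\xi_N)$, define
$$F_{l,\xi}(x)=F(x)+h_l(x_l)-\eta\sum_{j=1}^N\langle B_j\xi_j,x_j\rangle.$$
This decoy removes the hidden quadratic from block $l$ and slightly perturbs every block. By Lemma 6,
$$\|\nabla F_{l,\xi}-\nabla F\|\le G:=C\kappa^2\quad\text{everywhere}. \tag{9}$$
Removing all $N$ quadratics would cost a factor $N$ in variance, so the block must be chosen according to the query. Draw $\tau$ uniformly from $[D^{-1/4},2D^{-1/4}]$. Writing $P_{\mathcal C}$ for orthogonal projection onto $\mathcal C$, set
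$$\ell(x)=\max\{j:\|P_{\mathcal C_j}\Gamma(x_j)\|>\tau\},$$
with $\ell(x)=1$ if there is no such $j$.

Fix a real $k\in[1,n]$ and let $n'=\lceil n/k\rceil$. On the circle $\mathbb R/\mathbb Z$, let $\omega$ be the convolution of $\frac n{n'}\mathbf 1_{[0,n'/n)}$ with a smooth probability density supported in $[0,1/n]$. Then
$$0\le\omega\le k,\qquad\frac1n\sum_{i=1}^n\omega(t+i/n)=1\ \text{ for all }t,\qquad|\{\omega>0\}|\le\frac3k. \tag{10}$$

The *decoy oracle* gives each distinct queried point $x$ an independent label $(\phi_x,\xi_x)$. The phase $\phi_x$ is uniform on the circle, and $\xi_x$ consists of $N$ independent uniform unit vectors. The answer to a call $(i,x)$ is
$$\nabla F(x)+\big(\omega(\phi_x+i/n)-1\big)\big(\nabla F(x)-\nabla F_{\ell(x),\xi_x}(x)\big). \tag{11}$$
When the weight $\omega$ vanishes, the answer is the gradient of the decoy.

**Lemma 7.** *Fix $K,N,k,n$ and $T\le kNK/48$. Any algorithm making $T$ calls to the decoy oracle outputs a point with $s_N<1$ with probability at least $3/4-o(1)$ as $D\to\infty$.*

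The proof is in Appendix A.

### 4.3 The components

The answers (11) are not yet the gradients of any functions. We fix this by adding oscillations of tiny amplitude and high frequency, as in the laminate constructions of the calculus of variations.

**Lemma 8.** *Fix $D$, an algorithm making $T$ calls, and $\zeta>0$. There are random $C^\infty$ functions $f_1,\dots,f_n$ with average $F$ and*
$$\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\le2(k-1)G^2+\zeta\quad\text{everywhere},$$
*such that the runs on $(f_i)$ and on the decoy oracle can be coupled to agree with probability at least $1-\zeta$.*

*Proof.* Let $\psi$ be the periodic antiderivative of $\omega-1$ with mean zero. By (10), $\sum_i\psi(t+i/n)$ is constant, and so it is zero.

Tile the space with cubes of side $\delta$, using a uniformly random offset. The *core* of a cube is the concentric cube of side $(1-\beta)\delta$. For each cube $Z$, let $\Theta_Z$ be a smooth $[0,1]$-valued function supported in the interior of $Z$ and equal to $1$ near its core. We take all of these to be translates of one function.

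Give each cube an independent label $(\phi_Z,\xi_Z)$, let $l_Z$ be the value of $\ell$ at its center, and put $H_Z=F-F_{l_Z,\xi_Z}$. For $\nu>0$, define
$$f_i(x)=F(x)+\nu\sum_Z\Theta_Z(x)\,\psi\Big(\frac{H_Z(x)}\nu+\phi_Z+\frac in\Big).$$
These functions are smooth and average to $F$. On $Z$,
$$\nabla f_i-\nabla F=\Theta_Z\,(\omega-1)\nabla H_Z+\nu\,\psi\,\nabla\Theta_Z,$$
with $\omega$ and $\psi$ evaluated at the argument above. By (10), the average of $(\omega-1)^2$ over $i$ is at most $k-1$. Together with (9), this gives the variance bound once $\nu$ is small enough, depending on $\delta$ and $\beta$.

Suppose $x$ is in the core of $Z$ and $\ell(x)=l_Z$. Then $\nabla f_i(x)$ is exactly (11), with label $(\phi_Z+H_Z(x)/\nu,\ \xi_Z)$. When $Z$ is first visited, this label is uniform and independent of the past. We can therefore couple the runs until a query does one of the following:

- falls outside the cores;
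- shares a cube with a different, earlier point;
- has $\ell(x)\ne l_Z$.

We bound these events in the decoy run, whose law does not depend on the tiling or on $\nu$. In dimension $d=NmD$, the first has probability at most $Td\beta$. The probability of the second tends to zero with $\delta$, because finitely many distinct points have positive separation.

For the third, condition on all randomness except $\tau$, with labels listed in order of use. The run depends on $\tau$ only through at most $T$ values of $\ell$. Its queries thus lie in a finite set that does not depend on $\tau$. Almost surely, then, no query has $\|P_{\mathcal C_j}\Gamma(x_j)\|=\tau$ for any $j$, and $\ell$ is constant near every query. So the third probability also tends to zero with $\delta$. Choose $\beta$, then $\delta$, then $\nu$. ∎

*Proof of Theorem 5.* Let $r=\sqrt{2C\epsilon/\rho}$ and $\Lambda=\sqrt{2C\rho\epsilon}$, and set
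$$K=\Big\lfloor\sqrt{\tfrac{\lambda}{45\Lambda}}\Big\rfloor,\qquad N=\Big\lfloor\frac R{880\,\epsilon r}\Big\rfloor,\qquad k=\min\Big\{n,\ 1+\frac{\rho^2\sigma^2}{4\lambda^4}\Big\}.$$
For large $C_0$ we have $K\ge K_0$, $N\ge1$ and $NK=\Omega(R\rho^{1/4}\lambda^{1/2}\epsilon^{-7/4})$. Thus $T\le kNK/48$ if $c_0$ is small.

Use the rescaled components $2\epsilon r\,f_i(x/r)$. By Lemma 6, their average satisfies (A2) and (A4), and its gradient is Lipschitz with constant $\kappa\Lambda\le\lambda\le L$. Since $2\epsilon G\le\lambda^2/\rho$, Lemma 8 bounds the variance by $\sigma^2/2+4\epsilon^2\zeta$. This gives (A3) for small $\zeta$.

Take $D$ large and $\zeta$ small. By Lemmas 6–8, the output has gradient norm above $2\epsilon$ with probability greater than $2/3$. The instance is independent of the algorithm's random seed, so some fixed instance has the same property. ∎

*Proof of Theorem 1.* Let $\lambda_*=\sqrt{\rho\sigma}\,n^{-1/4}$, so that $\rho^2\sigma^2/\lambda_*^4=n$.

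For the lower bound, Theorem 5 with $\lambda=L$ gives the additive term. Next let $\lambda$ be the point of $[C_0\sqrt{\rho\epsilon},L]$ nearest to $\lambda_*$. Theorem 5 gives the first, second or third entry of the minimum when $\lambda_*$ lies above, inside or below this interval, respectively.

For the upper bound, suppose first that $n>\sigma^2/\epsilon^2$. The third entry is then the smallest, and (1) with Markov's inequality suffices.

Otherwise the second entry is at most the third, and $\lambda=\min\{L,8\lambda_*\}$ is admissible in Theorem 3. The expected cost is $O(R\rho^{1/4}\epsilon^{-7/4}(\sqrt L+n\sqrt\lambda))$, which is the claimed order. Stopping after twice this bound gives success probability at least $1/2$. ∎

Theorem 5 also shows that the gain depends on (A4). The next statement covers the setting in which Cutkosky and Mehta analyze ordinary normalized momentum.

**Corollary 9.** *Under (A1)–(A3) alone, if $RL\ge C_0^2\epsilon^2$, the optimal number of calls is $\Theta(RL\epsilon^{-2}\min\{n,1+\sigma^2/\epsilon^2\})$.*

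*Proof.* Apply Theorem 5 with $\lambda=L$ and $\rho=L^2/(C_0^2\epsilon)$. The better of gradient descent and SGD (Ghadimi and Lan, 2013) matches the resulting bound. ∎

## 5 Conclusion and Future Work

We have determined, up to absolute constants, how much a finite dataset helps under the assumptions of NIGT. Second-order smoothness of the average permits a form of variance reduction with no smoothness of the examples. It saves a factor of $n^{1/8}$ over full-batch acceleration until it meets the streaming rate at $n=\sigma^2/\epsilon^2$, and no algorithm saves more.

Several questions remain. Our hard instances have very large dimension, and their components oscillate at a scale chosen for the algorithm. The assumptions allow both, but we would like a construction with polynomial dimension and polynomially bounded component smoothness. The present proof also does not cover oracles that return component values or Hessian-vector products. Finally, Algorithm 2 has nested loops and needs the problem constants, and we have not tested it empirically. Can a single momentum buffer with random reshuffling attain the same rate?

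## A Proof of Lemma 7

Say that a call $(i,x)$ *opens* $x$ if it is the first call at $x$ with $\omega(\phi_x+i/n)>0$. We show that openings are rare and that $NK$ of them are needed. The second part uses conditional rotation invariance, as do Chewi et al. (2023) and Zhang et al. (2026). The additional task here is to show that the many decoy answers do not help.

**Openings are rare.** Condition on all randomness except the phases, on which earlier calls were openings, and on the phases of the opened points. Consider an unopened point that has received $t$ calls. Its phase is uniform on the set where those $t$ weights vanish, and by (10) this set has measure at least $1-3t/k$.

If $t\le k/6$, the next call opens the point with probability at most $6/k$. At most $6T/k$ points receive more than $k/6$ calls. The expected number of openings is therefore at most $12T/k\le NK/4$. With probability at least $3/4$, there are fewer than $NK$.

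**A disclosure process.** We define a growing record that determines everything the algorithm sees. It starts with $\tau$ and the algorithm's seed. It has a state $(j,t)$ with $K\le t<2K$, initially $(1,K)$. In state $(j,t)$, the record contains $U_1,\dots,U_{j-1}$ and $c_{j,1},\dots,c_{j,t}$.

For each $l\ge j$ the record also holds a subspace $W_l$, initially zero, spanned by disclosed eigenvectors of $A_l$ with known eigenvalues. Put
$$V_j=W_j+\operatorname{span}(c_{j,1},\dots,c_{j,t}),\qquad V_l=W_l\quad(l>j).$$
Let $P_1,\dots,P_m$ be the spectral projectors of $A_l$, each of rank $D$. To *absorb* a known vector $u$ in block $l$ is to disclose $P_1u,\dots,P_mu$ and add them to $W_l$. Afterwards $u\in W_l$, and $B_lu$ is known.

When a point $x$ is first queried, we take two steps.

1. For each $l\ge j$ with $x_l\notin V_l$, absorb the normalized component of $x_l$ orthogonal to $V_l$. Now $x_l\in V_l$ for all $l\ge j$. For these $l$, disclose the scalars $s_l$, $\|P_{\mathcal C_l}\Gamma(x_l)\|$ and $\langle x_l,B_lx_l\rangle$. *Abort* if $\ell(x)>j$, or if $s_l\ge1/2$ for some $l\ge j$.
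2. Disclose the label $(\phi_x,\xi_x)$. For each $l\ge j$, absorb
$$u_l=\mathbf 1\{l\ne\ell(x)\}\,\Gamma(x_l)+\eta\,\xi_{x,l}.$$

Whenever a call opens a point, we disclose $c_{j,t+1}$ and increase $t$. If $t$ reaches $2K$, we disclose $U_j$ and move to state $(j+1,K)$. The process stops at the $NK$th opening. Otherwise we finish by applying step 1 to the algorithm's output.

**The record determines the answers.** Suppose there is no abort. Then the couplings with index above $j$ vanish near $x$, and the others involve only $U_1,\dots,U_{j-1}$ and $a_j$, which are known. By (8), the remaining part of block $l\ge j$ of the decoy gradient is $-B_lu_l$ plus a known multiple of $x_l$. So the decoy gradient is known after step 2.

The exact gradient also needs the vectors $B_lx_l$. For blocks other than the current one, these are already known. For the current block, $x_j\in V_j$ and $J$ is tridiagonal, so disclosing $c_{j,t+1}$ suffices. This remains true if $x$ is opened in a later state, since the record only grows. Hence all answers (11) are determined, and the next query is a function of the record.

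**Invariance.** Given the record, the law of $(U_l)_{l\ge j}$ is invariant under $U_l\mapsto O_lU_l$ for all orthogonal $O_l$ that fix $V_l$ pointwise.

We prove this by induction, using the following fact. Suppose the law of $U$ is invariant under a compact group, and $Y(OU)=OY(U)$ for every $O$ in the group. Then, given $Y$, the law of $U$ is invariant under the stabilizer of $Y$. To see this, represent $U$ as $OU'$, where $U'$ is a copy of $U$ and $O$ is independent and Haar in the group. Given $U'$ and $Y$, the matrix $O$ is uniform on a coset of that stabilizer.

When absorbing $u$, restrict to the subgroup that also fixes $u$, and apply the fact with $Y=(P_1u,\dots,P_mu)$. Apply it in the same way to each disclosed $c_{j,t}$ or $U_j$. The disclosed scalars are invariant because $x_l\in V_l$, and new labels are independent of everything earlier. This completes the induction.

**The spaces $W_l$ nearly miss $\mathcal C_l$.** Write $X=O_P(a_D)$ if $X/a_D$ is bounded in probability as $D\to\infty$. The number of absorptions, the norms of the absorbed vectors, and the dimensions of the $V_l$ are all bounded independently of $D$. Let $\theta_l=\|P_{\mathcal C_l}P_{W_l}\|_{\rm op}$. We claim that throughout the process,
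$$\theta_l=O_P(D^{-1/2})\ \text{ while }l>j,\qquad\theta_j=O_P(D^{-1/4}). \tag{12}$$

Consider one absorption, drop the block index, and let $u'=u-P_Wu$. Both $W$ and $\mathcal C$ are invariant under $A$, so their projectors commute with every $P_i$. The new space is thus the orthogonal sum of $W$ and the lines through the vectors $P_iu'$. Also
$$\|P_{\mathcal C}P_iu'\|\le\|P_{\mathcal C}u'\|\le\|P_{\mathcal C}u\|+\theta\|u\|.$$
It follows that
$$\theta_{\rm new}\le\theta+m\,\frac{\|P_{\mathcal C}u\|+\theta\|u\|}{\min_i\|P_iu'\|}. \tag{13}$$

In step 1, $u=u'$ is a known unit vector in $V^\perp$. By invariance, $\|P_{\mathcal C}u\|$ and the $\|P_iu\|$ are distributed as if $u$ were an independent uniform unit vector of $V^\perp$. Since $\dim V$ and $\dim\mathcal C$ are bounded, $\|P_{\mathcal C}u\|=O_P(D^{-1/2})$, and $\|P_iu\|^2\to1/m$ in probability.

In step 2, $u=y+\eta\xi$, where $\|y\|\le2\kappa$ and $\xi$ is a fresh uniform unit vector. The projector $\Pi=P_i(I-P_W)$ has rank $D-O(1)$, so
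$$\|P_iu'\|^2\ge\eta^2\|\Pi\xi\|^2-2\eta|\langle\Pi y,\xi\rangle|\longrightarrow\eta^2/m$$
in probability. Moreover $\|P_{\mathcal C}u\|\le\|P_{\mathcal C}y\|+O_P(D^{-1/2})$. There are three cases for $y$:

- If $l>j$, then $y\in W_l$, so $\|P_{\mathcal C}y\|\le2\kappa\theta_l$.
- If $l=j=\ell(x)$, then $y=0$.
- If $l=j>\ell(x)$, then $\|P_{\mathcal C}y\|\le\tau\le2D^{-1/4}$, by the definition of $\ell$.

Induction on the bounded number of absorptions, using (13), proves (12).

**Conclusion.** Consider the abort test in step 1. For $l>j$ we have $\Gamma(x_l)\in W_l$, so
$$|s_l|\le\|P_{\mathcal C_l}\Gamma(x_l)\|\le2\kappa\theta_l=O_P(D^{-1/2}).$$
With probability tending to one, this is below both $\tau$ and $1/2$.

For the current block, write $\Gamma(x_j)=y+c$ with $y\in W_j$ and $c\in\operatorname{span}(c_{j,1},\dots,c_{j,t})$. Projecting orthogonally to $\mathcal C_j$ gives $\|y\|\sqrt{1-\theta_j^2}\le2\kappa$. Since $t<2K$, the vector $c$ is orthogonal to $b_j$. Hence
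$$|s_j|=|\langle b_j,y\rangle|\le\frac{2\kappa\theta_j}{\sqrt{1-\theta_j^2}}=O_P(D^{-1/4}).$$

The probability of an abort therefore tends to zero. If there is no abort and there are fewer than $NK$ openings, then $j\le N$ when the output is processed, and the output has $s_N<1/2$. This happens with probability at least $3/4-o(1)$. ∎
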